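# STEP-DEPENDENT PRECONDITIONING, CASCADES AND THE CG RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fully orthogonalized, norm-minimizing iterative methods are studied with a preconditioner that changes in every step. For symmetric positive definite problems with preconditioned condition number $\kappa$, such methods are known to be as slow as steepest descent in the worst case. We show that this cannot happen if the preconditioners come from a family with $d$ parameters and bounded relative derivatives, however the parameters are chosen. For fixed $d$ and a fixed derivative bound, the worst-case number of steps for accuracy $\varepsilon$ has the exact order $\sqrt\kappa\,(\ln\kappa)^{d/2}\ln(1/\varepsilon)$. For such families in the nonsymmetric case, with fields of values in a fixed sector, the exponent of $\kappa$ known for constant preconditioning is retained.

We also treat the symmetric positive definite cascade in which the preconditioner is applied by a fixed number $s\ge2$ of inner cg steps. The inner condition number has a sharp threshold, equal to 2 for even $s$. Below it the cg rate is kept up to logarithms. Above it the method can be as slow as steepest descent, even if all inner solves meet an arbitrarily small fixed tolerance. Exact arithmetic is assumed.

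**Key words.** orthogonalization methods, flexible conjugate gradients, step-dependent preconditioning, inner-outer iterations, convergence.

**AMS subject classification.** 65F10, 65F08, 15A60

## 1. Background.

Consider the linear system

$$Ax=b \tag{1}$$

with a non-singular matrix $A\in\mathbb R^{n\times n}$. The Euclidean and the spectral norm are denoted by $\|\cdot\|$, and spd means symmetric and positive definite. For a matrix with positive eigenvalues, cond is the ratio of the largest to the smallest eigenvalue. The unit vectors are $f_j$, and $\mathbf 1$ is the vector of ones. Inequalities between symmetric matrices refer to their quadratic forms.

### 1.1. Iterates, residuals and errors.

We use the orthogonalization methods of Weiss [17]. The residuals are $r_k=Ax_k-b$ and the errors are $e_k=x_k-x$. Let $Z$ be a matrix for which $W=A^TZ$ is spd. In each step a preconditioning matrix $P_j$ produces the direction $q_j=P_jr_j$. The *exact* method keeps all directions:

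$$x_k\in x_0+\operatorname{span}(q_0,\dots,q_{k-1}),\qquad r_k^TZq_j=0\quad(j<k). \tag{2}$$

The choice of $P_j$ may depend on $r_j$ and on the whole history. For $A$ spd and $Z=I$, (2) is the flexible cg method with full orthogonalization. For $Z=A$ it is the flexible conjugate residual method, the outer iteration of GMRESR [16].

Put $\langle v,w\rangle=w^*Wv$ on $\mathbb C^n$ and $E_k=\|e_k\|_W^2$. By (2), $x_k$ minimizes the $W$-norm of the error over the affine space. With $B_j=P_jA$ this gives

$$\langle B_ie_i,e_j\rangle=0\quad(i<j),\qquad \langle e_i,e_j\rangle=E_j\quad(i\le j). \tag{3}$$

If $q_j\neq0$, comparison with a line search gives

$$E_j-E_{j+1}\ \ge\ \langle B_je_j,e_j\rangle^2/\|B_je_j\|_W^2 . \tag{4}$$

Throughout, $0<\varepsilon\le\frac12$, and $k(\varepsilon)$ is the first $k$ with $\|e_k\|_W\le\varepsilon\|e_0\|_W$.

### 1.2. Overview of earlier work.

Weiss [17, sections 5.3–5.5] includes step-dependent preconditioning in his theory and points to cascades, in which one iteration preconditions another. His estimates compare the iterate with the best combination of the computed directions. They leave open how good this combination is.

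If $A$ and a constant preconditioner $P$ are spd and $\operatorname{cond}(PA)\le\kappa$, then $k(\varepsilon)=O(\sqrt\kappa\ln(1/\varepsilon))$. Estimates for single steps, such as those of Axelsson and Vassilevski [2] and of van der Vorst and Vuik [16], permit variable preconditioning but do not give this square root. Golub and Ye [5] and Notay [13] analyse sufficiently small perturbations of a constant preconditioner. Knyazev and Lashuk [10] prove that the condition $\operatorname{cond}(P_kA)\le\kappa$ for spd matrices $P_k$ implies nothing better than the rate of steepest descent.

The related method FGMRES [14] preconditions Arnoldi vectors instead of residuals. Its search spaces are studied by Simoncini and Szyld [15]. Güttel and Nyman [7, 8] have recently bounded its convergence in terms of the accuracy of the inner solves.

### 1.3. Overview of the results.

The example in [10] builds a new matrix for each step. In applications one often changes only a few numbers, such as a relaxation parameter, some weights, or the coefficients of an inner iteration. These changes need not be small or slow. We show that the cg rate survives them, and that each parameter costs a factor of order $\sqrt{\ln\kappa}$ in the worst case. Table 1 collects the results for spd systems.

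| preconditioners | $k(\varepsilon)/\ln(1/\varepsilon)$, worst case | source |
|---|---|---|
| one spd matrix | $\Theta(\sqrt\kappa)$ | classical |
| arbitrary spd matrices | $\Theta(\kappa)$ | [10] |
| $N$ spd matrices in any order | $O(\sqrt{N\kappa})$ | Corollary 4 |
| spd family as in Definition 1 | $\Theta(\sqrt\kappa\,(\ln\kappa)^{d/2})$ | Corollary 4, Theorem 7 |
| $s$ inner cg steps, $\mu<\mu_s$ | $O(\sqrt\kappa\,(\ln\kappa)^{s/2})$ | Theorem 9 |
| $s$ inner cg steps, $\mu>\mu_s$ | $\Theta(\kappa)$ | Theorem 9 |

TABLE 1. *Number of steps of method (2). The dimension is unrestricted. The numbers $d$ and $s$, the derivative bound and the bound $\mu$ for the inner condition number are fixed.*

Several tools in the proofs are classical. Adding up orthogonal residuals is the argument of Nemirovsky and Yudin [12] for cg-type methods. We combine it with a reproducing kernel [1] and Harnack's inequality. Constructing a matrix from prescribed residuals is in the spirit of [6, 10]. The logarithm in the lower bound is the one that arises in the triangular truncation of the Hilbert matrix [11].

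## 2. Families of preconditioners.

For $\alpha\in\{0,1\}^d$, let $\partial^\alpha$ be the corresponding mixed derivative and $|\alpha|$ its order.

DEFINITION 1. *Let $P(c)$, $c\in[0,1]^d$, be real matrices depending smoothly on $c$. Put $B(c)=P(c)A$ and $|v|_c^2=\operatorname{Re}\langle B(c)v,v\rangle$. Let $\Lambda>0$, $0\le\vartheta<\pi/2$ and $\kappa\ge3$. The family is of type $(d,\Lambda,\vartheta,\kappa)$ if*

$$\kappa^{-1}\|v\|_W^2\le|v|_c^2\le\|v\|_W^2, \tag{5}$$

$$|\operatorname{Im}\langle B(c)v,v\rangle|\le\tan\vartheta\;|v|_c^2, \tag{6}$$

$$|\langle\partial^\alpha B(c)v,w\rangle|\le\Lambda^{|\alpha|}\,|v|_c\,|w|_c \tag{7}$$

*for all $c$, all $v,w\in\mathbb C^n$ and all $0\ne\alpha\in\{0,1\}^d$. A family with $d=0$ is a single matrix.*

Multiplying $P_j$ by a non-zero number does not change (2), so the upper constant in (5) is a normalization. For $Z=A$, (5) and (6) place the ordinary field of values of $AP(c)$ in a truncated sector.

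If $Z=I$ and $A$ and $P(c)$ are spd, we can take $\vartheta=0$. Then (5) says that the eigenvalues of $P(c)A$ lie in $[1/\kappa,1]$, and (7) becomes

$$\|P^{-1/2}(\partial^\alpha P)P^{-1/2}\|\le\Lambda^{|\alpha|}.$$

This condition is usually easy to check.

- *Additive preconditioners with variable weights.* Let $P(c)=P^{(0)}+\sum_{l=1}^d\gamma^{c_l}P^{(l)}$ with $\gamma>1$ and symmetric positive semidefinite $P^{(l)}$ whose sum is definite. Then (7) holds with $\Lambda=\ln\gamma$.
- *SSOR with a variable relaxation parameter $\omega$.* Write $A=L+L^T$ with $L$ lower triangular, and let $D$ be the diagonal of $A$. With $\sigma=1/\omega-1/2>0$ we have $2P^{-1}=\sigma D+A+\sigma^{-1}LD^{-1}L^T$. For $\sigma=\sigma_0\gamma^c$, (7) again holds with $\Lambda=\ln\gamma$.

## 3. Convergence.

By (3), the matrix with entries $\langle B_ie_i,e_j\rangle$ is triangular. For constant preconditioning its field of values also lies in the sector given by (6). This second property is lost when the preconditioner varies. We restore it, with a slightly larger angle, by damping the entries that belong to distant parameters.

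For $h>0$ and $a,b\in[0,1]$ let

$$K_1(a,b)=\frac{\cosh(\min(a,b)/h)\,\cosh((1-\max(a,b))/h)}{h\sinh(1/h)} .$$

This is the Green function of $w-h^2w''$ with Neumann conditions. For continuous, piecewise smooth $w$, integration by parts gives

$$w(b)=\int_0^1\big(K_1(a,b)w(a)+h^2\,\partial_aK_1(a,b)\,w'(a)\big)\,da .$$

Put $K(c,c')=\prod_{l=1}^dK_1(c_l,c_l')$. Applying the formula in one variable after the other, we get

$$w(c')=\sum_{\alpha\in\{0,1\}^d}h^{2|\alpha|}\int_{[0,1]^d}\partial^\alpha_cK(c,c')\,\partial^\alpha w(c)\,dc \tag{8}$$

for continuous functions that are smooth on each cell of a rectangular grid. Moreover

$$\int K(c,c')\,dc=1,\qquad K(c,c)\le\Big(\frac{\coth(1/h)}h\Big)^d\le\Big(1+\frac1h\Big)^d. \tag{9}$$

For $d=0$ we set $K=1$ and omit the integrals.

LEMMA 2. *Let the family be of type $(d,\Lambda,\vartheta,\kappa)$, and let $(1+h\Lambda)^d\le1+\eta$ with $0<\eta<1$. For any parameters $c^{(1)},\dots,c^{(m)}$ and vectors $v_1,\dots,v_m\in\mathbb C^n$, the number*

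$$\Phi=\sum_{i,j}K(c^{(i)},c^{(j)})\,\langle B(c^{(i)})v_i,v_j\rangle$$

*lies in the closed sector $|\arg z|\le\vartheta+\pi\eta/2$, and*

$$\operatorname{Re}\Phi\ \ge\ \frac{1-\eta}{\kappa}\,\Big\|\sum_jv_j\Big\|_W^2 . \tag{10}$$

*Proof.* Let $u(c)=\sum_jK(c,c^{(j)})v_j$. Then $\Phi=\sum_iw_i(c^{(i)})$ with $w_i(c)=\langle B(c)v_i,u(c)\rangle$. Apply (8) to each $w_i$, use the product rule and sum over $i$. This gives

$$\Phi=\sum_\alpha\sum_{\beta\le\alpha}h^{2|\alpha|}\int\langle(\partial^\beta B)\,\partial^\alpha u,\ \partial^{\alpha-\beta}u\rangle\,dc .$$

Put $a_\alpha^2=h^{2|\alpha|}\int|\partial^\alpha u|_c^2\,dc$ and $a^2=\sum_\alpha a_\alpha^2$. Let $\Phi_0$ be the sum of the terms with $\beta=0$. Its real part is $a^2$, and by (6) it lies in the sector of half-angle $\vartheta$.

By (7), a term with $\beta\ne0$ has modulus at most $(h\Lambda)^{|\beta|}a_\alpha a_{\alpha-\beta}$. For fixed $\beta$, the Cauchy–Schwarz inequality gives $\sum_{\alpha\ge\beta}a_\alpha a_{\alpha-\beta}\le a^2$. Hence

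$$|\Phi-\Phi_0|\le\big((1+h\Lambda)^d-1\big)a^2\le\eta a^2\le\eta|\Phi_0| .$$

So the half-angle grows by at most $\arcsin\eta\le\pi\eta/2$, and $\operatorname{Re}\Phi\ge(1-\eta)a^2$. Finally, (5) and (9) give

$$\kappa a^2\ge\int\|u\|_W^2\,dc\ge\Big\|\int u\,dc\Big\|_W^2=\Big\|\sum_jv_j\Big\|_W^2 .\qquad\square$$

The next theorem is the main estimate. It makes no assumption on the steps outside the set $J$.

THEOREM 3. *Let $J\subset\{0,\dots,k-1\}$ have $m\ge1$ elements. Suppose that the matrices $P_j$, $j\in J$, belong to a family of type $(d,\Lambda,\vartheta,\kappa)$. Then method (2) satisfies*

$$m^{2-2\vartheta/\pi}\,E_k\ \le\ \frac{15\,\kappa}{\cos^2\vartheta}\,\big(1+4d\Lambda\ln(2m)\big)^d\sum_{j\in J}(E_j-E_{j+1}). \tag{11}$$

*Proof.* We may assume $E_k>0$. Let $H$ be the self-adjoint part of $B(c)$ with respect to $\langle\cdot,\cdot\rangle$. Then $B(c)=H^{1/2}(I+S)H^{1/2}$, where $S$ is skew-adjoint and has norm at most $\tan\vartheta$ by (6). With (5) we obtain $\|B(c)v\|_W\le|v|_c/\cos\vartheta$. Therefore (4) implies

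$$\langle B_je_j,e_j\rangle\le\frac{E_j-E_{j+1}}{\cos^2\vartheta}\qquad(j\in J). \tag{12}$$

Together with (5), this proves the case $m=1$.

Let $m\ge2$ and $\eta=1/(2\ln(2m))<0.37$. For $d\ge1$ take $h=\eta/(2d\Lambda)$. Then $(1+h\Lambda)^d\le \exp(\eta/2)\le1+\eta$. Let $j_1<\dots<j_m$ be the elements of $J$, and let $P_{j_a}=P(c^{(a)})$. Define the real polynomial

$$\Phi(z)=\sum_{a\ge b}K(c^{(a)},c^{(b)})\,\langle B_{j_a}e_{j_a},e_{j_b}\rangle\,z^{a-b}.$$

The omitted terms with $a<b$ vanish by (3). Thus, for $|z|=1$, $\Phi(z)$ is the number in Lemma 2 for the vectors $v_a=z^ae_{j_a}$.

Put $\sigma=\min(1,\,2\vartheta/\pi+\eta)$. By the lemma, $\Phi$ maps the unit circle into the convex sector of half-angle $\pi\sigma/2$. By Poisson's formula it maps the whole disc into this sector. Since $\Phi(0)>0$, its real part is positive inside the disc. Hence $\Phi^{1/\sigma}$ is analytic there and has non-negative real part. Harnack's inequality at $\rho=1-1/m$ gives

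$$\Phi(\rho)\le\Big(\frac{1+\rho}{1-\rho}\Big)^\sigma\Phi(0)\le2\sqrt{\mathrm e}\;m^{2\vartheta/\pi}\,\Phi(0). \tag{13}$$

For a lower bound, integrate (10) against the Poisson kernel. By (3) and $\rho^{m-1}\ge1/\mathrm e$,

$$\Phi(\rho)\ge\frac{1-\eta}\kappa\sum_{a,b}\rho^{|a-b|}\langle e_{j_a},e_{j_b}\rangle\ge\frac{1-\eta}{\mathrm e\,\kappa}\,m^2E_k . \tag{14}$$

By (9) and (12),

$$\Phi(0)\le\frac{(1+4d\Lambda\ln(2m))^d}{\cos^2\vartheta}\sum_{j\in J}(E_j-E_{j+1}).$$

Combine this with (13) and (14), and note that $2\mathrm e^{3/2}/0.63<15$. $\square$

COROLLARY 4. *Suppose that each $P_k$ is a non-zero multiple of a member of one of $N$ families of type $(d,\Lambda,\vartheta,\kappa)$. Then*

$$k(\varepsilon)\le C\,\big(\kappa\,(\ln\kappa)^d\big)^\nu\ln\frac1\varepsilon,\qquad\nu=\frac\pi{2\pi-2\vartheta}, \tag{15}$$

*where $C$ depends only on $N,d,\Lambda,\vartheta$. If $d=\vartheta=0$, then $k(\varepsilon)\le C\sqrt{N\kappa}\,\ln(1/\varepsilon)$ with an absolute constant $C$.*

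*Proof.* Divide the steps $l,\dots,l+m-1$ among the families and add the inequalities (11) with $k=l+m$. Since $t^{1/\nu}$ is convex,

$$N^{1-1/\nu}m^{1/\nu}E_{l+m}\le\frac{15\kappa}{\cos^2\vartheta}\big(1+4d\Lambda\ln(2m)\big)^d(E_l-E_{l+m}).$$

Take $m=\lceil C_1(\kappa(\ln\kappa)^d)^\nu\rceil$ with $C_1\ge1$. Then $\ln(2m)\le\ln(4C_1)+(d+1)\ln\kappa$. For a sufficiently large $C_1$, independent of $\kappa$, the coefficient on the left is therefore at least the one on the right. Hence $E_{l+m}\le E_l/2$ for all $l$. For $d=\vartheta=0$ the choice $m=\lceil\sqrt{15N\kappa}\,\rceil$ suffices. $\square$

The same proof applies if the method is restarted after every $m$ steps, with $m$ as above.

The exponent $\nu$ is the one obtained from the field of values for a constant preconditioner; see [3, 4]. Indeed, for $\kappa\ge600$, the least degree of a polynomial with $p(0)=1$ and $|p|\le\varepsilon$ on $\{1/\kappa\le|z|\le1,\ |\arg z|\le\vartheta\}$ has the order $\kappa^\nu\ln(1/\varepsilon)$ [4, Theorem 1.3].

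## 4. Matrix notation and lower bounds.

We now show that the logarithms in (15) are necessary for $\vartheta=0$. In this section and the next, $A$ is spd and $Z=I$.

### 4.1. Systems with prescribed residuals.

A *cell* consists of non-zero vectors $g_1,\dots,g_m$ and spd matrices $Q_1,\dots,Q_m$ with

$$g_j^TQ_ig_i=0\qquad(i<j). \tag{16}$$

The matrix with entries $g_j^TQ_ig_i$ is triangular with positive diagonal. So there is a unique $y_j\in\operatorname{span}(Q_1g_1,\dots,Q_jg_j)$ with $g_i^Ty_j=1$ for $i\le j$. By (16), $g_i^Ty_j=0$ for $i>j$. Put

$$F=(g_1-g_2,\ \dots,\ g_{m-1}-g_m,\ g_m),\qquad Y=(y_1,\dots,y_m).$$

Then $F^TY=I$.

LEMMA 5. *Let a cell, $\varepsilon$ and $\rho\in[\frac78,1)$ be given, and put*

$$\phi=\|F\|+\|g_1\|,\qquad\zeta=\|Y\|+\frac{\sqrt m\,\|y_m\|}{1-\rho}.$$

*There are $b$ and an spd matrix $A$ with $\operatorname{cond}(A)\le(1+\phi^2)^2(1+\zeta^2)$ such that method (2), with $x_0=0$ and the preconditioners $I\otimes Q_1,\dots,I\otimes Q_m$ used cyclically, has*

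$$k(\varepsilon)>\frac{m}{8(1-\rho)}\ln\frac1\varepsilon .$$

*Every residual to which $I\otimes Q_j$ is applied is a multiple of some $f_t\otimes g_j$.*

*Proof.* Take a large integer $N$. For $0\le t<N$, $1\le j\le m$ and $i=tm+j$, put $a_i=\rho^t$ and $\hat g_i=\rho^tf_t\otimes g_j$. Put $\hat g_{Nm+1}=0$. With the matrices $I\otimes Q_j$, the vectors $\hat g_1,\dots,\hat g_{Nm}$ form a longer cell, for which

$$\hat y_i=\rho^{-t}f_t\otimes y_j+\sum_{l<t}\rho^{-l}f_l\otimes y_m .$$

Let $\hat F$ have the columns $(\hat g_i-\hat g_{i+1})/a_i$, and let $\hat Y$ have the columns $a_i\hat y_i$. Then $\hat F^T\hat Y=I$. If $S$ is the lower shift matrix of order $N$, then

$$\hat F=I\otimes F-\rho S\otimes g_1f_m^T,\qquad\hat Y=I\otimes Y+\sum_{l\ge1}(\rho S^T)^l\otimes y_m\mathbf 1^T .$$

Thus $\|\hat F\|\le\phi$ and $\|\hat Y\|\le\zeta$.

Let $\Pi$ be the orthogonal projector onto the orthogonal complement of the range of $\hat Y$. Define

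$$A=\hat F\hat F^T+\Pi,\qquad b=\hat g_1 .$$

Clearly $\|A\|\le1+\phi^2$. Write any vector as $v=\hat Yz+w$ with $w=\Pi v$. Then $z=\hat F^Tv-\hat F^Tw$ and $v^TAv=\|\hat F^Tv\|^2+\|w\|^2$. It follows that $\|z\|^2\le(1+\phi^2)v^TAv$ and

$$\|v\|^2\le\zeta^2\|z\|^2+\|w\|^2\le(1+\phi^2)(1+\zeta^2)\,v^TAv .$$

So $A$ is spd and its condition number is bounded as claimed.

Since $A\hat Y=\hat F$, the vector $x_k=\sum_{i\le k}a_i^2\hat y_i$ has the residual $-\hat g_{k+1}$. By induction and (16) it satisfies (2), so it is the $k$-th iterate. From $\hat Y^TA\hat Y=I$ we get $E_k=\sum_{i>k}a_i^2$. Hence $E_{tm}/E_0\to\rho^{2t}$ as $N\to\infty$.

Take $t=\lfloor\ln(1/\varepsilon)/(4(1-\rho))\rfloor$. Then $t\ge\ln(1/\varepsilon)/(8(1-\rho))$ and $\rho^t\ge\exp(-2(1-\rho)t)\ge\sqrt\varepsilon>\varepsilon$. For large $N$ we therefore have $k(\varepsilon)>tm$. $\square$

### 4.2. One parameter.

Vectors that are orthonormal in a fixed inner product obey Bessel's inequality. The next lemma shows that this inequality can fail by a logarithmic factor if the inner product depends on one parameter.

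LEMMA 6. *Let $0<\delta\le\frac12$, let $L\ge2$ be an integer, and put $p=L2^L$. Let $\Sigma=\operatorname{diag}(I_p,-I_p)$ and $Q(c)=I+\delta c\Sigma$. There are $c^{(1)},\dots,c^{(p)}\in[0,1]$ and $U=(u_1,\dots,u_p)\in\mathbb R^{2p\times p}$ such that the matrix $T$ with entries*

$$T_{ij}=u_j^TQ(c^{(i)})u_i$$

*is lower triangular with unit diagonal. With $y=\sum_iQ(c^{(i)})u_i$ and $w=U^Ty$, they satisfy*

$$\|U\|^2\le L,\qquad\|T^{-1}\|\le2,\qquad1\le w_j\le L,\qquad\|w\|^2\ge(\delta/200)^2L\,\|y\|^2 .$$

*Proof.* Let $H_l$ be the skew-symmetric matrix of order $l$ with off-diagonal entries $1/(i-j)$. Hilbert's inequality [9] states that $\|H_l\|\le\pi$.

Let $V$ be the strictly lower triangular part of $H_{2^L}$. Then $\|V\|\le\sum_{l<2^L}1/l\le L$. For $0<\rho<1$, the matrix $R_\rho=(\rho^{|i-j|})$ satisfies $R_\rho\ge\frac{1-\rho}{1+\rho}I$, since $\frac{1-\rho}{1+\rho}$ is the minimum of the Poisson kernel. Consequently

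$$V+V^T=\int_0^1(R_\rho-I)\,\frac{d\rho}\rho\ \ge\ -2I. \tag{17}$$

Number the pairs $(t,a)$, $1\le t\le2^L$, $1\le a\le L$, lexicographically. Assign the parameter $a/L$ to $(t,a)$, and let $D$ be the diagonal matrix of these parameters. With the matrix $O=(\mathbf 1\mathbf 1^T-I)/L$ of order $L$, define

$$X=\frac1{20}H_{2^L}\otimes H_L,\qquad T=I+\frac\delta{20}V\otimes O,\qquad G=T-\delta DX .$$

The matrix $T$ is lower triangular with unit diagonal. The matrix $X$ is symmetric, and $\|X\|<\frac12$. A comparison of entries shows that

$$DX-XD=\frac1{20}(V-V^T)\otimes O .$$

Hence $G$ is symmetric.

Since $\mathbf 1\mathbf 1^T/L$ is an orthogonal projector, (17) and $\|V\|\le L$ give $(V+V^T)\otimes O\ge-4I$. So the symmetric part of $T$ is at least $\frac{19}{20}I$. This implies $\|T^{-1}\|\le2$ and $G\ge\frac7{10}I$. In particular $G\pm X$ are spd, and we can put

$$U=\frac1{\sqrt2}\begin{pmatrix}(G+X)^{1/2}\\ (G-X)^{1/2}\end{pmatrix}.$$

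Then $U^TU=G$ and $U^T\Sigma U=X$. Therefore $u_j^TQ(c^{(i)})u_i=(G+\delta DX)_{ij}=T_{ij}$, as required. Also $\|U\|^2=\|G\|\le1+L/40+1/4\le L$.

The vector $w$ consists of the column sums of $T$:

$$w_{(t,a)}=1+\frac\delta{20}\,\frac{L-1}L\sum_{l=1}^{2^L-t}\frac1l .$$

These numbers lie in $[1,L]$. For $t\le2^{L-1}$ the harmonic sum is at least $L/2$, so $\|w\|^2\ge\frac p2(\delta L/80)^2$. Finally, $y=U\mathbf 1+\delta\Sigma UD\mathbf 1$ gives $\|y\|^2\le\frac94Lp$. The last assertion follows. $\square$

### 4.3. Several parameters.

THEOREM 7. *Let $d\ge1$ and $\Lambda>0$. There are constants $C$ and $\kappa_0$, depending only on $d$ and $\Lambda$, with the following property. For every $\kappa\ge\kappa_0$ and every $\varepsilon\in(0,\frac12]$ there are an spd system, a family of positive diagonal preconditioners of type $(d,\Lambda,0,\kappa)$, and a periodic sequence of parameters for which*

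$$k(\varepsilon)\ge C^{-1}\sqrt\kappa\,(\ln\kappa)^{d/2}\ln\frac1\varepsilon .$$

*Proof.* Apply Lemma 6 with $\delta=\frac12\min(1,\Lambda)$ and $L=\lfloor\log_2\kappa/(24d)\rfloor$. Replace $U,T,y,w$ by their $d$-th Kronecker powers. Replace $Q$ by $Q(c)=Q(c_1)\otimes\dots\otimes Q(c_d)$, and the $c^{(i)}$ by the corresponding $d$-tuples. The formulas for $T$, $y$ and $w$ in the lemma remain valid, and $T$ remains lower triangular with unit diagonal. With $\Gamma=((\delta/200)^2L)^d$ we now have

$$\|U\|^2\le L^d,\qquad\|T^{-1}\|\le2^d,\qquad1\le w_j\le L^d,\qquad\|w\|^2\ge\Gamma\|y\|^2 .$$

The family $Q$ satisfies $2^{-d}I\le Q(c)\le2^dI$. It satisfies (7) because $\delta/(1-\delta)\le\Lambda$.

Next we spread each $u_j$ over several steps. Put

$$n_j=\lceil L^dw_j^2\rceil,\qquad\beta_j=\big(n_j/(L^dw_j^2)\big)^{1/2}\in[1,\sqrt2],\qquad m=\sum_jn_j .$$

Then $m\le2L^{4d}2^{Ld}\le2^{6Ld}\le\kappa^{1/4}$. Label the unit vectors of $\mathbb R^m$ lexicographically as $f_{j,t}$ with $1\le t\le n_j$, and let $\bar f_j=n_j^{-1}\sum_tf_{j,t}$. Define

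$$g_{j,t}=\frac{u_j}{L^{d/2}w_j}\oplus\beta_j(f_{j,t}-\bar f_j),\qquad Q_{j,t}=Q(c^{(j)})\oplus I .$$

This is a cell. For different $j$, (16) holds because $T$ is triangular. For equal $j$ and different $t$, the product in (16) is $1/(L^dw_j^2)-\beta_j^2/n_j=0$.

We estimate the quantities in Lemma 5.

- Each $g_{j,t}$ has norm at most $\sqrt3$.
- The non-zero columns of the upper block of $F$ are the successive differences of the vectors $u_j/(L^{d/2}w_j)$, followed by the last of these vectors. This block has norm at most $2L^{-d/2}\|U\|\le2$. The lower block has norm at most $2\sqrt2$. Hence $\phi<6$.
- The sum $\sum_tQ_{j,t}g_{j,t}$ is a positive multiple of $Q(c^{(j)})u_j\oplus0$. So $L^{d/2}y\oplus0$ lies in the span of all $Q_{j,t}g_{j,t}$. Its product with every $g_{j,t}$ is 1, so it equals $y_m$. Thus $\|y_m\|^2\le L^d\|w\|^2/\Gamma\le m/\Gamma$.
- Let $\hat T$ be the matrix with entries $\hat T_{il}=g_l^TQ_ig_i$ for the new cell. Let $J$ have the orthonormal columns $\sqrt{n_j}\,\bar f_j$, and let $D_\beta$ be diagonal with entry $\beta_j$ at position $(j,t)$. Then $\hat T=D_\beta(JTJ^T+I-JJ^T)D_\beta$, so $\|\hat T^{-1}\|\le2^d$. The matrix $Y$ is the product of $(Q_1g_1,\dots,Q_mg_m)$, of $\hat T^{-T}$, and of the upper triangular matrix of ones. Hence $\|Y\|\le4^d\sqrt3\,m^{3/2}=O(\kappa^{3/8})$.

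Put $\sigma=2^{-d}/200$ and $1-\rho=m/(\sigma\sqrt{\kappa\Gamma})$. For large $\kappa$ we have $\rho\ge\frac78$ and $\zeta\le2\sigma\sqrt\kappa$. Let $A$ be the matrix from Lemma 5, and let $P(c)=I\otimes(Q(c)\oplus I)$. The eigenvalues of all matrices $P(c)A$ lie in one interval whose endpoints have ratio at most

$$4^d\cdot37^2\,(1+4\sigma^2\kappa).$$

This is at most $\kappa$ for large $\kappa$, so (5) holds after the system is scaled. Lemma 5 gives $k(\varepsilon)>\frac\sigma8\sqrt{\kappa\Gamma}\ln(1/\varepsilon)$, and $\Gamma$ has the order $(\ln\kappa)^d$. $\square$

For $\vartheta=0$, Corollary 4 and Theorem 7 agree up to a factor depending on $d$ and $\Lambda$. The constants have not been optimized, and the dimension of the example grows with $\kappa$ and $1/\varepsilon$.

## 5. Cascades.

Let $M$ be an spd approximation of $A$ with $\operatorname{cond}(M^{-1}A)\le\kappa$, where $\kappa\ge3$. In a cascade, $q_k$ is obtained by an inner iteration for $Mq=r_k$, which is preconditioned in turn.

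### 5.1. Cascades of fixed depth.

Suppose that the depth and the numbers of inner steps are bounded, and that all inner iterations start from zero. Suppose also that they form vectors only by linear combinations and by products with finitely many fixed matrices. Then $q_k=P_kr_k$, where $P_k$ is a linear combination of finitely many fixed matrix products. Only the coefficients depend on $r_k$. So all $P_k$ lie in one linear space whose dimension is bounded independently of $n$.

COROLLARY 8. *Let all $P_k$ lie in a linear space of dimension at most $d$, and let $\|I-P_kM\|_M\le\tau<1$. For every $\nu>\pi/(2\pi-2\arcsin\tau)$,*

$$k(\varepsilon)\le C(d,\tau,\nu)\,\kappa^\nu\ln(1/\varepsilon).$$

*If all $P_k$ are symmetric, then $k(\varepsilon)\le C(d,\tau)\sqrt\kappa\,(\ln\kappa)^{d/2}\ln(1/\varepsilon)$.*

*Proof.* Give the space the norm $\|X\|_*=\|M^{1/2}XM^{1/2}\|$. Choose a basis of unit vectors with maximal determinant. By Cramer's rule the coordinates of any $X$ are bounded by $\|X\|_*$. Those of $P_k$ therefore lie in $[-2,2]$.

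Fix $\tau'\in(\tau,1)$ and divide the coordinate box into cubes of side at most $(\tau'-\tau)/d$. On a cube that contains some $P_k$, every matrix $P$ satisfies $\|I-M^{1/2}PM^{1/2}\|\le\tau'$. Moreover

$$\langle PAv,w\rangle=\tilde w^*M^{1/2}PM^{1/2}\tilde v,\qquad\tilde v=M^{-1/2}Av,\quad\tilde w=M^{-1/2}Aw .$$

After scaling, such a cube is thus a family of type

$$\Big(d,\ \frac1{1-\tau'},\ \arcsin\tau',\ \frac{1+\tau'}{1-\tau'}\,\kappa\Big).$$

The number of cubes is bounded in terms of $d,\tau,\tau'$. Apply Corollary 4 with $\tau'$ close to $\tau$. In the symmetric case use the span of the $P_k$ as the space, so that $\vartheta=0$. $\square$

For every $\tau<1$ the exponent can be taken smaller than 1. The hypothesis, however, concerns the matrix $P_k$ and not only its action on $r_k$. The next theorem shows that this distinction is essential.

### 5.2. Inner cg iterations.

Let $q_k$ be the result of $s\ge2$ cg steps for $Mq=r_k$, started from zero, with a constant spd inner preconditioner $P$. Assume $\operatorname{cond}(PM)\le\mu$. After a congruence with $P^{1/2}$ and a scaling, we may suppose that $P=I$ and that the eigenvalues of $M$ lie in $[1,\mu]$.

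For even $s$ put $\mu_s=2$. For odd $s$ let $\mu_s$ be the unique root greater than 1 of

$$(s-1)^{s-1}(\mu-1)^s=s^s\mu .$$

For example, $\mu_3=4$.

THEOREM 9. *For this cascade the following statements hold.*

*(a) If $\mu<\mu_s$, then every system has*

$$k(\varepsilon)\le C(s,\mu)\,\sqrt\kappa\,(\ln\kappa)^{s/2}\ln(1/\varepsilon).$$

*(b) Let $\mu>\mu_s$ and $\tau>0$. There are $C$ and $\kappa_0$, depending only on $s,\mu,\tau$, such that for every $\kappa\ge\kappa_0$ and every $\varepsilon\in(0,\frac12]$ some admissible $A,M,b$ give*

$$k(\varepsilon)\ge C^{-1}\kappa\ln(1/\varepsilon),$$

*although $\|r_k-Mq_k\|\le\tau\|r_k\|$ in every step.*

*(c) For every $\mu$ and every system, $E_{k+1}\le(1-1/(\mu\kappa))E_k$. Thus the order in (b) is the worst possible.*

*Proof.* Let $\chi$ be the maximum of $\prod_{a=1}^s(1-\lambda/\theta_a)$ over $\lambda,\theta_1,\dots,\theta_s\in[1,\mu]$. Every factor has modulus at most $\mu-1$, so $\chi=(\mu-1)^s$ for even $s$.

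For odd $s$, a product that is at least 1 requires $\lambda>2$ and contains a positive factor. It is therefore at most $(\lambda-1)^{s-1}(1-\lambda/\mu)$. This expression is itself an admissible product, and its maximum over $\lambda$ is $(s-1)^{s-1}(\mu-1)^s/(s^s\mu)$. For both parities we conclude that $\chi<1$ if $\mu<\mu_s$, and that $\chi>1$ if $\mu>\mu_s$.

(a) The zeros of the inner residual polynomial are Ritz values and lie in $[1,\mu]$. If the inner iteration terminates early, add arbitrary zeros from this interval. Hence $q_k=P(c)r_k$ for some $c\in[0,1]^s$, where

$$P(c)=M^{-1}\Big(I-\prod_{a=1}^s(I-t_aM)\Big),\qquad t_a=1-c_a(1-1/\mu).$$

These matrices are symmetric, and

$$(1-\chi)M^{-1}\le P(c)\le\big(1+(\mu-1)^s\big)M^{-1},\qquad\pm\partial^\alpha P(c)\le(\mu-1)^sM^{-1}\quad(\alpha\ne0).$$

After scaling they form a family of type $(s,\Lambda,0,C\kappa)$, with $\Lambda$ and $C$ depending only on $s$ and $\mu$. Corollary 4 applies.

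(b) We construct a cell on which the inner iteration always produces the same nearly singular preconditioner.

Since $\chi>1$, there are distinct $\theta_1,\dots,\theta_s\in(1,\mu)$ such that $p(\lambda)=\prod_a(1-\lambda/\theta_a)$ exceeds 1 somewhere in $[1,\mu]$. Put $\psi(\lambda)=(1-p(\lambda))/\lambda$. Then $1/\mu<\psi(\theta_a)<1$, and $\psi$ is negative somewhere in $[1,\mu]$. So $\psi$ takes every value of $(0,1/\mu)$ on $[1,\mu]$.

*The cell.* Let $m=2^L$. For $0\le l\le L$, let $\Omega_l$ be the orthogonal projector in $\mathbb R^m$ that averages over consecutive blocks of length $2^l$. Put $\Omega_{L+1}=0$ and $\Pi_l=\Omega_l-\Omega_{l+1}$. The $\Pi_l$ are mutually orthogonal projectors with sum $I$. Each has a constant diagonal entry $\pi_l\le2^{-l}$, and $\pi_0=\frac12$.

For a constant $\Theta\ge1$, to be chosen below, put $\omega_l=\Theta\,2^{(L-3l)/2}$. Then

$$\sum_{l=0}^L2^{-l}/\omega_l\le4/\Theta,\qquad\sum_{l=0}^L4^l\omega_l\le4\Theta m . \tag{18}$$

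Call $l$ *coarse* if $\omega_l<1/\mu$, and *fine* otherwise. The index 0 is fine. The index $L$ is coarse once $m>\mu\Theta$, which we assume. For each coarse $l$ choose $\xi_l\in[1,\mu]$ with $\psi(\xi_l)=\omega_l$.

Let $(\lambda_1,\dots,\lambda_s)$ be so close to $(\theta_1,\dots,\theta_s)$ that the $\lambda_a$ are distinct, lie in $(1,\mu)$ and satisfy $1/\mu<\psi(\lambda_a)<1$. With $u=s^{-1/2}\mathbf 1\in\mathbb R^s$, define

$$M_0=\sum_{l\text{ coarse}}\xi_l\,\Pi_l\otimes I_s+\sum_{l\text{ fine}}\Pi_l\otimes\operatorname{diag}(\lambda_1,\dots,\lambda_s),$$

$$Q=\psi(M_0),\qquad g_j=Q^{-1/2}(f_j\otimes u)\quad(1\le j\le m).$$

The matrix $Q$ is spd with $Q\le I$, and the $g_j$ are orthonormal with respect to $Q$. So they form a cell with $Q_j=Q$.

*The inner iteration.* For $0\le i<s$,

$$g_j^TM_0^ip(M_0)g_j=\Big(\sum_{l\text{ fine}}\pi_l\Big)\,\frac1s\sum_{a=1}^s\frac{\lambda_a^i\,p(\lambda_a)}{\psi(\lambda_a)}+\sum_{l\text{ coarse}}\frac{\pi_l\,\xi_l^i\,p(\xi_l)}{\omega_l}. \tag{19}$$

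The right-hand side does not depend on $j$. The factor in parentheses lies in $[\frac12,1]$. The last sum is $O(1/\Theta)$ by (18), uniformly in $L$.

The $s$ sums over $a$ vanish at $\lambda_a=\theta_a$. Their Jacobian there has the entries $\theta_a^ip'(\theta_a)/\psi(\theta_a)$. This is a Vandermonde matrix times a non-singular diagonal matrix. By the inverse function theorem, for all sufficiently large $\Theta$ we can choose $\lambda_a=\theta_a+O(1/\Theta)$ so that all $s$ expressions (19) vanish. The required size of $\Theta$ and the implied constants do not depend on $L$.

Now $Qg_j$ lies in the $s$-th Krylov space of $M_0$ and $g_j$. The residual $g_j-M_0Qg_j=p(M_0)g_j$ is orthogonal to this space. Hence $Qg_j$ is the $s$-th cg iterate. Furthermore $\|g_j\|\ge1$, while the calculation in (19), with $p^2$ in place of $\lambda^ip$, gives $\|p(M_0)g_j\|^2=O(1/\Theta)$. Fix $\Theta$ so large that the relative inner residual is at most $\tau$.

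*The condition number.* Let $\Delta$ have the columns $f_j-f_{j+1}$, with $f_{m+1}=0$, and let $S$ have the columns $f_1+\dots+f_j$. Then

$$F=Q^{-1/2}(\Delta\otimes u),\qquad Y=Q^{1/2}(S\otimes u).$$

Only the columns at the ends of the blocks survive in $\Omega_l\Delta$. This gives $\|\Pi_l\Delta\|^2\le\|\Omega_l\Delta\|^2\le4\cdot2^{-l}$.

For $l<L$, the projector $\Pi_l$ annihilates vectors that are constant on the blocks of length $2^{l+1}$. So $\Pi_lS$ is block diagonal with blocks of this order, and $\|\Pi_lS\|\le2^{l+1}$. The same bound holds for $l=L$, because $\|S\|\le m$.

On the range of $\Pi_l\otimes I_s$ we have $Q\le\mu\omega_lI$ for every $l$, and $Q^{-1}\le\mu I$ for fine $l$. With (18) we obtain

$$\|F\|^2\le4\mu+\frac{16}\Theta,\qquad\|g_1\|^2\le\mu+\frac4\Theta,\qquad\|Y\|^2\le16\mu\Theta m,\qquad\|y_m\|^2=m\omega_L=\Theta .$$

Apply Lemma 5 with $\rho=\frac78$, and put $M=I\otimes M_0$. All residuals in that lemma are multiples of vectors $f_t\otimes g_j$. On them the inner iteration acts as $I\otimes Q$, so the cascade produces exactly the iterates of the lemma. We get $\operatorname{cond}(M^{-1}A)\le C_1m$ with $C_1$ independent of $L$, and $k(\varepsilon)>m\ln(1/\varepsilon)$. Choose $m$ as the largest power of two with $C_1m\le\kappa$.

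(c) The inner Galerkin condition and comparison with one steepest descent step give

$$q_k^Tr_k=q_k^TMq_k\ge\frac{\|r_k\|^4}{r_k^TMr_k}\ge\frac{r_k^TM^{-1}r_k}\mu .$$

By (4), therefore,

$$E_k-E_{k+1}\ge\frac{r_k^TM^{-1}r_k}{\mu\,\lambda_{\max}(M^{-1}A)}\ge\frac{E_k}{\mu\kappa}.\qquad\square$$

In example (b) the inner iteration acts as one constant spd matrix on all residuals that occur. The ordinary preconditioned cg recurrence thus produces the same iterates, and the lower bound applies to it as well.

## 6. Conclusion.

For exact norm-minimizing orthogonalization methods, step-dependent preconditioning does not require slowly varying parameters. A family with a fixed number of parameters and bounded relative derivatives keeps the exponent of $\kappa$ known for constant preconditioning. This holds in the spd case and for fields of values in a sector. In the spd case the exact worst-case cost is a factor of order $\sqrt{\ln\kappa}$ per parameter.

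For a two-level spd cascade with $s$ inner cg steps, the worst-case exponent jumps from $1/2$ to $1$ when the bound on the inner condition number passes $\mu_s$. A small fixed inner tolerance does not prevent this jump.

The upper bounds do not cover FGMRES or short truncated recurrences. The sharp power of the logarithm for $\vartheta>0$ and the borderline case $\mu=\mu_s$ remain open. So does the cascade with $M=A$ and an ill-conditioned inner system, to which the example of Theorem 9 does not apply.
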